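\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Two Extra Neurons Make Deep, Skinny Networks Universal in the Plane, and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson proved that networks whose hidden layers are no wider than the input are not universal approximators at any depth. The usual remedy adds a neuron to every layer, so the number of added neurons grows without bound as the error shrinks. We ask how many neurons must be added \emph{in total}. For two inputs and the leaky ReLU, sigmoid, tanh, softplus or ELU activation, the answer is exactly two. The two neurons must be allowed to lie far apart: no block of consecutive wide layers of bounded size gives universality. In every input dimension $n\ge2$, we also show that a single extra leaky ReLU or sigmoid neuron gives universality on the unit sphere and on every compact submanifold of dimension less than $3(n-1)/4$.
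\end{abstract}

\section{Introduction}

A network with $n$ inputs is \emph{skinny} if each of its hidden layers has at most $n$ neurons. Johnson~\cite{johnson} showed, for a broad family of monotone activation functions, that skinny networks cannot approximate a function such as $|x|^2$, whose level sets are bounded. For the usual activations, width $n+1$ is enough to approximate every continuous function~\cite{haninsellke,li}. If an architecture is measured by its widest layer, then Johnson's theorem is sharp.

That measure hides a large gap. A network of width $n+1$ and depth $L$ has $L$ more neurons than a skinny one, and $L$ tends to infinity with the accuracy. The limitation might therefore persist when one neuron is added, or ten, or any fixed number. A fixed number of neurons has only a fixed number of parameters, while a target function can have arbitrarily many bounded level curves, nested in any pattern.

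In this paper we determine exactly how far the limitation persists in the plane. It survives one extra neuron. In fact it survives any bounded number of extra neurons in a bounded stretch of consecutive layers. However, it fails for two extra neurons with enough skinny layers between them. Networks in which two hidden layers have width three, and all others have width two, approximate every continuous function of two variables.

Both halves of the result are topological. The skinny layers supply arbitrary homeomorphisms of the plane, an extra neuron supplies a fold, and two folds are enough to produce any pattern of level curves. On the other hand, there are patterns that force a single wide block to cover some point of the plane more often than its size allows.

For more than two inputs our results are partial. We show that one extra neuron is enough on a large class of domains with empty interior. We do not determine whether finitely many are enough for uniform approximation on a cube of dimension three or more.

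Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:terms} fixes notation. Section~\ref{sec:outline} states the two Theorems and sketches their proofs, which occupy Sections~\ref{sec:skinny} through~\ref{sec:thin}. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The failure of width $n$ was proved by Hanin and Sellke~\cite{haninsellke} for the ReLU and by Johnson~\cite{johnson} for activations that are uniform limits of one-to-one functions. Later proofs appear in~\cite{rochau,renlim}. The least width that gives universality has since been studied for many norms, activations and output dimensions~\cite{kidger,park,cai,li,hwang,chuweinkove}. These results concern the widest layer. Their constructions do not bound the number of layers wider than the input independently of the target and the accuracy. The same is true of the fixed-width networks with optimal approximation rates found by Yarotsky~\cite{yarotsky}. We know of no published work that determines the total number of neurons that must be added.

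Maiorov and Pinkus~\cite{maiorov} designed a strictly increasing analytic activation for which two hidden layers of fixed size are universal. Our upper bounds apply to the standard activations. Their example shows that our lower bound for blocks of wide layers needs some hypothesis beyond monotonicity.

Duan, Li, Ji and Cai~\cite{duan} and Hwang~\cite{hwang} showed that skinny leaky ReLU networks approximate flows and diffeomorphisms. Lemma~\ref{lem:diffeo} is a version of this fact that includes smooth activations. We prove it for completeness, by the familiar method of generating polynomial vector fields with Lie brackets~\cite{andersen,cuchiero}.

Folding as a way to escape the constraints on narrow networks appears in the work of Cai~\cite{cai} and of Ren and Lim~\cite{renlim}. The latter also prove that skinny networks cannot separate linked manifolds, which we use in Section~\ref{sec:examples}. Our lower bound uses a tree that cannot be drawn in the plane with prescribed heights. Such trees are well known in the theory of level planarity~\cite{healy}.

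\section{Terminology and Notation}
\label{sec:terms}

A \emph{network} with $n\ge 2$ inputs and continuous activation $\varphi:\R\to\R$ is a composition
\[
\ell_L\circ\varphi\circ\ell_{L-1}\circ\cdots\circ\varphi\circ\ell_0,
\]
where the $\ell_i$ are affine and $\varphi$ acts on each coordinate. Let $n_1,\dots,n_L$ be the widths of the hidden layers. A hidden layer is \emph{wide} if $n_i>n$. The number of \emph{extra neurons} is $\sum_i\max(n_i-n,0)$. The depth $L$ is never restricted.

A family of real-valued networks is \emph{universal on} a compact set $A$ if it is dense in $C(A)$ in the uniform norm. It is \emph{universal} if this holds for every compact $A\subset\R^n$. All limits of maps are uniform on compact sets, so a composition of limits is the limit of the compositions. We write $\pi$ for the last coordinate and call $\pi(p)$ the \emph{height} of $p$.

We call $\varphi$ \emph{flexible} if it is a leaky ReLU $\max(s,\alpha s)$ with $0<\alpha<1$, or if it is $C^2$ and not affine on some open interval. In the second case there is a point $a$ with $\varphi'(a)\varphi''(a)\neq0$.

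We call $\varphi$ \emph{tame} if it is definable in an o-minimal expansion of the real field~\cite{vdd}. By Wilkie's theorem~\cite{wilkie}, this includes all functions given on finitely many intervals by formulas built from arithmetic, $\exp$ and $\log$.

The leaky ReLU, sigmoid, tanh, softplus and ELU are nondecreasing, flexible and tame. The ReLU is tame but not flexible.

\section{Outline of the Main Results}
\label{sec:outline}

\begin{theorem}
\label{thm:plane}
Consider networks with two inputs and continuous activation $\varphi$.
\begin{enumerate}
\item[(a)] If $\varphi$ is flexible, then the networks in which two hidden layers have width three and all others have width two are universal.
\item[(b)] If $\varphi$ is nondecreasing and tame, then for all $k$ and $w$, the networks whose wide layers have width at most $w$ and lie among $k$ consecutive layers are not universal.
\end{enumerate}
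In particular, for the leaky ReLU, sigmoid, tanh, softplus and ELU, the networks with at most $E$ extra neurons are universal if and only if $E\ge2$.
\end{theorem}

The last sentence uses (b) with $k=1$ and $w=3$. The general case of (b) shows that the distance between the two wide layers in (a) cannot be bounded.

\begin{theorem}
\label{thm:thin}
Let $n\ge2$ and let $\varphi$ be a leaky ReLU, the sigmoid or tanh. Suppose that some diffeomorphism of $\R^n$ carries the compact set $A$ to a set that meets every line parallel to the last axis in at most three points. Then the networks with one extra neuron are universal on $A$.
\end{theorem}

Both upper bounds rest on Lemma~\ref{lem:diffeo}, which lets us change coordinates freely between wide layers. For Theorem~\ref{thm:plane}(a), we first make finitely many level curves of the target round and center them on a line. Folding along that line loses almost no information about the target. After the fold, each of the corresponding superlevel sets is a union of discs, with no holes. A second change of coordinates puts the target approximately in the form $u(x)-|y|$, which takes one more fold to compute. This is Lemma~\ref{lem:folds}.

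The proof of Theorem~\ref{thm:plane}(b) has two steps. Lemma~\ref{lem:regular} says that after a perturbation, a block of bounded size has boundedly many sheets, whose edges cross or end at boundedly many points. If the target contains many copies of one pattern, then some copy avoids those points. The pattern we use contains four smaller copies of itself. Lemma~\ref{lem:cover} says that the image of one of them must be covered by the image of another, apart from a margin. Each generation of the pattern thus costs one more sheet, and eventually the sheets run out.

\section{Approximating diffeomorphisms with skinny layers}
\label{sec:skinny}

Let $\M$ be the set of limits of skinny networks $\R^n\to\R^n$. It contains the affine maps and is closed under limits and composition.

\begin{lemma}
\label{lem:diffeo}
If $\varphi$ is flexible, then $\M$ contains every diffeomorphism of $\R^n$.
\end{lemma}

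\begin{proof}
Let $\LL$ be the set of continuous vector fields $X$ on $\R^n$ such that, for each compact set $C$,
\[
\inf_{m\in\M}\ \sup_{x\in C}|m(x)-x-tX(x)|=o(t)\qquad\text{as }t\to0,
\]
where $t$ may have either sign. Composing two such maps $m$ adds the fields, so $\LL$ is a linear space. It is closed under limits. It is also invariant under pushing forward by a diffeomorphism $h$ with $h,h^{-1}\in\M$, as one sees by conjugating $m$.

If $X\in\LL$ is smooth and complete, then its flow lies in $\M$. Indeed, choose $m\in\M$ within $o(1/N)$ of $\id+(T/N)X$ on a compact neighborhood of the relevant trajectories. By the usual error estimate for Euler's method, the $N$th iterate of $m$ converges to the time $T$ map.

We claim that $x_1^2\partial_1\in\LL$. At a point $a$ with $\varphi'(a)\ne0$, the function
\begin{equation}
\label{eq:zoom}
s\longmapsto\frac{\varphi(a+\eta s)-\varphi(a)}{\eta\,\varphi'(a)}
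\end{equation}
tends to the identity as $\eta\to0$. So one neuron can carry a coordinate through a layer, and $(u(x_1),x_2,\dots,x_n)$ is in $\M$ whenever $u$ is a limit of networks of width one. In the $C^2$ case, choose $a$ with $\varphi''(a)\neq0$ as well. Then \eqref{eq:zoom} equals $s+c\eta s^2+o(\eta)$ with $c\ne0$, which proves the claim.

For the leaky ReLU, the maps $\varphi(s-c)$ and $-\varphi(c-s)$ have a single kink, at which the slope is multiplied by $1/\alpha$ and $\alpha$ respectively. Together with affine maps they generate every continuous function with finitely many linear pieces of slopes $\alpha$ and $1/\alpha$. On a given interval, these approximate $s+ts^2$ arbitrarily well once $|t|$ is small. The claim follows in this case too.

Next we show by induction that $x_1^k\partial_1\in\LL$ for all $k\ge2$. Suppose this holds for $k$. Affine changes of coordinates and limits give $\ell^k v\in\LL$ for every affine function $\ell$ and constant vector $v$. These fields span all polynomial fields of degree at most $k$. In particular the complete field $S=x_1^2\partial_2$ is in $\LL$. Its flow preserves $\LL$, and differentiating gives $[S,\LL]\subset\LL$. Hence $\LL$ contains
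\[
[S,\,x_1^{k-1}x_2\partial_2]=x_1^{k+1}\partial_2,
\qquad
[S,\,x_1^{k-1}x_2\partial_1]=x_1^{k+1}\partial_1-2x_1^kx_2\partial_2 .
\]
Linear changes of the coordinates $x_1,x_2$ turn the first field into nonzero multiples of the Hamiltonian fields of all the powers $(c_1x_1+c_2x_2)^{k+2}$. These powers span the binary forms of degree $k+2$. So $\LL$ contains the Hamiltonian field of $x_1^{k+1}x_2$, namely
\[
x_1^{k+1}\partial_1-(k+1)x_1^kx_2\partial_2 .
\]
Since $k+1\neq2$, a linear combination with the second bracket gives $x_1^{k+1}\partial_1$.

Thus $\LL$ contains all polynomial fields, and hence all continuous ones. An orientation-preserving diffeomorphism of $\R^n$ is smoothly isotopic to the identity. On a given compact set it therefore agrees with the time one map of a compactly supported time-dependent field. This map is a limit of compositions of flows, so it lies in $\M$. Composing with a reflection handles the other orientation.
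\end{proof}

We will use two consequences. First, when $n=2$, the set $\M$ contains every homeomorphism, since homeomorphisms of the plane are limits of diffeomorphisms~\cite{moise,munkres}. Second, for every $n$ it contains each map $(y,s)\mapsto(y,u(y,s))$, where $y\in\R^{n-1}$ and $u$ is continuous and increasing in $s$. To approximate such a map by a diffeomorphism, mollify $u$ and add a small positive multiple of $s$.

\section{Building a function from two folds}
\label{sec:folds}

Let $\Phi(x,y)=(x,|y|)$. We need a standard consequence of the Schoenflies theorem~\cite{moise}. If a bijection between two finite families of disjoint Jordan curves preserves the relation ``lies inside'', then it is induced by a homeomorphism of the plane.

\begin{lemma}
\label{lem:folds}
For every compact $A\subset\R^2$, the functions
\[
\pi\circ h_2\circ\Phi\circ h_1\circ\Phi\circ h_0,
\]
where $h_0,h_1,h_2$ are homeomorphisms of $\R^2$, are dense in $C(A)$.
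\end{lemma}

\begin{proof}
The family is closed under adding constants and multiplying by positive numbers. By smoothing, rescaling and Sard's theorem, it is enough to approximate within $2$ a smooth positive function $f$ on $\R^2$ that is constant outside a compact set and has every integer as a regular value.

\emph{The first fold.} The set $f^{-1}(\mathbb Z)$ is a finite union of disjoint Jordan curves. Every nesting pattern can be realized by round circles centered on the $x$-axis, so choose $h_0$ taking the curves to such circles. Put $g=f\circ h_0^{-1}$. Each circle, and each component of the complement of the circles, is symmetric about the axis. The integer part $\lfloor g\rfloor$ is constant on each of these sets. Therefore
\begin{equation}
\label{eq:floor}
\lfloor g\circ\Phi\circ h_0\rfloor=\lfloor f\rfloor .
\end{equation}

\emph{The second fold.} Take a large disc about the origin with $h_0(A)$ and all the circles in its interior, and let $D$ be its closed upper half. Let
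\[
P_j=\{z\in D: g(z)\ge j\},\qquad 0\le j\le J=\lfloor\max\nolimits_D g\rfloor .
\]
The level set $g=j$ meets $D$ in disjoint semicircles with their ends on $\partial D$. They cut $D$ into topological discs, and $g-j$ changes sign across each of them. So $P_j$ is a finite disjoint union of closed topological discs, bounded by segments and circular arcs that meet at right angles.

Let $N_j$ be the closed $\delta_j$-neighborhood of $P_j$ in the plane, where $\delta_0>\dots>\delta_J>0$. If $\delta_0$ is small, then $N_j$ is again a disjoint union of closed discs, and $g>j-1$ on $N_j\cap D$. Also, $N_{j+1}$ lies in the interior of $N_j$.

Choose closed intervals in $\R$, one for each of these discs, that are strictly nested or disjoint in the same pattern as the discs. Let $I_j$ be the union of the intervals that correspond to $N_j$. There is a continuous $u:\R\to(-\infty,J+1)$ such that, for $0\le j\le J$, we have $u>j$ on the interior of $I_j$ and $u<j$ outside $I_j$. Put
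\[
\psi(x,y)=u(x)-|y| .
\]
The set $\{\psi\ge j\}=\{x\in I_j,\ |y|\le u(x)-j\}$ consists of one closed disc over each interval of $I_j$. These discs are nested in the same pattern as before. So there is a homeomorphism $h_1$ with $h_1(N_j)=\{\psi\ge j\}$ for $0\le j\le J$.

Let $z\in D$ and $j=\lfloor g(z)\rfloor$. Then $z\in N_j$, and $z\notin N_{j+2}$ if that set is defined. Hence $j\le\psi(h_1(z))<j+2$. By \eqref{eq:floor},
\[
|\psi\circ h_1\circ\Phi\circ h_0-f|<2\quad\text{on }A .
\]
Finally, $\psi=\pi\circ h_2\circ\Phi$ for the homeomorphism $h_2(x,y)=(x,u(x)-y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(a)]
In a layer of width three, use one neuron to carry $x$ as in \eqref{eq:zoom}. For the leaky ReLU, the other two give $\varphi(y)+\varphi(-y)=(1-\alpha)|y|$. In the $C^2$ case they give
\[
\lim_{\eta\to0}\frac{\varphi(a+\eta y)+\varphi(a-\eta y)-2\varphi(a)}{\eta^2\varphi''(a)}=y^2,
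\]
and $\Phi$ is the map $(x,y^2)$ followed by a homeomorphism of the plane. Every homeomorphism is in $\M$. So each function in Lemma~\ref{lem:folds} is a limit of networks of the required form.
\end{proof}

\section{Ruling out a single wide block}
\label{sec:lower}

\begin{definition}
A continuous map $G:\R^2\to\R^2$ is \emph{$d$-regular} if every point has at most $d$ preimages and there are sets $V$ and $\Gamma$ in the target such that:
\begin{enumerate}
\item $V$ has at most $d$ points.
\item $\Gamma$ is a finite disjoint union of \emph{edges}, each of which is a closed subset of $\R^2\setminus V$ homeomorphic to $\R$.
\item Every path in $\Gamma$, and every path in $\R^2\setminus(V\cup\Gamma)$, lifts through $G$ from any preimage of its starting point.
\end{enumerate}
\end{definition}

This property is preserved by composing with homeomorphisms of the plane on either side.

\begin{lemma}
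\label{lem:regular}
Let $\varphi$, $k$ and $w$ be as in Theorem~\ref{thm:plane}(b). There is a number $d$ such that each network described there is a limit of functions $\pi\circ G$ with $G$ $d$-regular.
\end{lemma}

Besides cell decomposition, the proof uses two facts about o-minimal structures.
\begin{itemize}
\item \emph{Good directions}~\cite[Chapter 7, \S4]{vdd}. If a definable subset of $\R^m$ has dimension less than $m$, then for a dense set of directions, every line in that direction meets it in a finite set.
\item \emph{Trivialization}~\cite[Chapter 9, \S1]{vdd}. The target of a continuous definable map has a finite partition into definable sets, over each of which the map is homeomorphic to the projection of a product.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Pad layers with neurons of weight zero, and add a dummy output. The network then has the form $\pi\circ H'\circ W_\theta\circ H$. Here $H$ and $H'$ are networks $\R^2\to\R^2$ of width two, and $W_\theta:\R^2\to\R^2$ has at most $k$ hidden layers, each of width $w$, with parameters $\theta$. There are finitely many such architectures for $W_\theta$, so we may fix one.

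Following~\cite[Lemma 2]{johnson}, perturb the matrices of $H$ and $H'$ to be invertible, and replace $\varphi(s)$ in them by $\varphi(s)+\delta s$ with $\delta>0$. This shows that $H$ and $H'$ are limits of homeomorphisms of the plane. It remains to approximate $W_\theta$ by $d$-regular maps.

For a linear map $Q:\R^4\to\R^2$, put $W_{\theta,Q}(z)=Q(z,W_\theta(z))$. The graph of $W_\theta$ is definable and two-dimensional. Projecting it twice along good directions, we find $Q$ arbitrarily close to the projection onto the last two coordinates such that $W_{\theta,Q}$ has finite fibers.

Apply trivialization to the single map $(\theta,Q,z)\mapsto(\theta,Q,W_{\theta,Q}(z))$, and refine the partition to a cell decomposition. The fibers have finitely many homeomorphism types, so the finite ones have bounded size. For each fixed $(\theta,Q)$ we obtain a decomposition of $\R^2$ into boundedly many cells, over each of which $W_{\theta,Q}$ is trivial.

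Let $V$ consist of the zero-dimensional cells and the endpoints of the one-dimensional cells. Each of the latter has at most two endpoints, so the size of $V$ is bounded. Let $\Gamma$ be the union of the one-dimensional cells, with $V$ removed. Any path as in condition 3 stays in one cell, so it lifts.
\end{proof}

We now describe the target function. It uses the signs
\[
(\epsilon_{ij})=
\begin{pmatrix}
+1&+1&+1\\ +1&-1&-1\\ -1&+1&-1\\ -1&-1&+1
\end{pmatrix}.
\]
Note that in column $j$, the two positive entries are in rows $1$ and $j+1$.

\begin{definition}
A \emph{tower of order $r$ with base $b$} is a closed round disc $\Delta$ with a continuous function $f$ defined as follows. Across an outer annulus, $f$ rises linearly along the radii, from $b$ on $\partial\Delta$ to $b+6$. If $r=0$, then $f=b+6$ on the remaining disc.

If $r\ge1$, choose four disjoint closed round discs $L_1,\dots,L_4$ in the interior of the remaining disc. Removing their interiors leaves the \emph{plateau} $P$, on which $f=b+6$. Inside $L_i$ choose concentric circles $C_{i1},\dots,C_{i4}$, listed from the outside in. Set
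\[
f=b+6+\epsilon_{ij}\bigl(j+\tfrac12\bigr)\ \text{ on }C_{ij}\quad(j=1,2,3),
\qquad f=b+10\ \text{ on }C_{i4},
\]
and interpolate linearly along the radii from $\partial L_i$ through these circles. The disc $X_i$ bounded by $C_{i4}$ is a tower of order $r-1$ with base $b+10$.
\end{definition}

Inside the outer annulus of a tower we have $f\ge b+\frac52$. So the set
\[
\Delta^+=\{z\in\Delta:f(z)\ge b+2\}
\]
is a disc, and $\{z\in\Delta: f(z)\le b+\frac54\}$ is an annulus.

\begin{lemma}
\label{lem:cover}
Let $\Delta$ be a tower of order at least one and let $G$ be $d$-regular. Suppose that $|\pi\circ G-f|<\frac14$ on $\Delta$ and that $G(\Delta)$ is disjoint from $V$. Then $G(X_i^+)\subset G(X_j)$ for some $i\ne j$.
\end{lemma}

\begin{proof}
Shift $f$ and the heights so that $f=0$ on the plateau. Then $\Delta$ has base $-6$ and each $X_i$ has base $4$. Let $q_i$ be a highest point of $G(X_i)$. Its height exceeds $9$, so $q_i\in G(X_i^+)$.

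We use two observations throughout. First, $G(\partial X_i)$ lies below height $5$. So if a path stays at height at least $5$, then any lift of it that starts in $X_i$ stays in $X_i$. Second, $G(\Delta)$ is a compact subset of $\R^2\setminus V$. So every edge of $\Gamma$ eventually leaves $G(\Delta)$ in both directions.

\emph{Step 1: The set $G(X_i^+)$ lies under an arch in $\Gamma$.} The point $q_i$ lies on $\Gamma$, since otherwise we could lift a short segment going up from it. Follow its edge in both directions. By the two observations, the edge descends to height $5$ on both sides. Let $\gamma_i$ be the arc through $q_i$ that ends at the first such point on each side. Lifting shows that $\gamma_i\subset G(X_i)$. Together with a horizontal segment at height $5$, it bounds a closed disc $D_i$, no point of which is higher than $q_i$.

Let $p$ be a point of $\gamma_i$ other than an endpoint. Choose a compact subarc of $\gamma_i$ that avoids the endpoints and has $p$ and $q_i$ in its interior. Take a thin open strip that runs along this subarc on the side outside $D_i$. The strip is path connected, misses $V\cup\Gamma$, stays above height $5$, and contains points higher than $q_i$. If it met $G(X_i)$, then path lifting would put all of it in $G(X_i)$, which is impossible. So near $p$, the set $G(X_i)$ is contained in $D_i$.

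The set $G(X_i^+)$ is connected, contains $q_i$, and lies above height $5\frac34$. We have just shown that its intersection with $D_i$ is relatively open as well as closed. Hence $G(X_i^+)\subset D_i$.

\emph{Step 2: If $q_i\in G(X_j)$, then $G(X_i^+)\subset G(X_j)$.} Lift $\gamma_i$ in both directions from a preimage of $q_i$ in $X_j$. The lift stays in $X_j$, and its ends lie in the annulus of $X_j$ where $f\le5\frac14$. Join the ends within that annulus to form a loop in $X_j$. The image of this loop consists of $\gamma_i$ and a path below height $5\frac12$. It therefore has winding number $\pm1$ about every interior point of $D_i$ above that height. The loop is contractible in the disc $X_j$, so all these points lie in $G(X_j)$. So do the points of $\gamma_i$. By Step 1, this accounts for all of $G(X_i^+)$.

\emph{Step 3: We have $q_i\in G(X_j)$ for some $i\ne j$.} Suppose not. Since $f\le4$ on the part of $\Delta$ outside the four smaller towers, every preimage of $q_i$ in $\Delta$ then lies in $X_i$.

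Follow the edge through $q_i$ in one direction and lift it, starting in $X_i$. The edge leaves $G(\Delta)$, so the lift must cross $\partial L_i\subset P$. Thus the edge meets $G(P)$. Let $p_i$ be the first point where it does so, and let $\beta_i$ be the arc between $q_i$ and $p_i$. The lift of $\beta_i$ stays in $L_i$, where $f\ge-\frac72$. So $\beta_i$ lies above height $-4$ and misses $G(\partial\Delta)$.

Now take any $z\in\Delta$ with $G(z)\in\beta_i$, and lift $\beta_i$ from $z$ toward $q_i$. This lift stays in $\Delta$, so it ends in $X_i$. It cannot meet $P$, except possibly at $z$. So it lies entirely in $L_i$. This has two consequences. The four arcs $\beta_i$ are pairwise disjoint, because their preimages in $\Delta$ lie in different discs $L_i$. Also, taking $z\in P$ over $p_i$, we get a lift of $\beta_i$ that runs within $L_i$ from $\partial L_i$ to $X_i$.

Fix $j\in\{1,2,3\}$. Until this last lift first reaches $C_{ij}$, it satisfies $\epsilon_{ij}f\ge-(j-\frac12)$. On $C_{ij}$ we have $\epsilon_{ij}f=j+\frac12$. Since heights differ from $f$ by less than $\frac14$, we conclude:
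\begin{equation}
\label{eq:exit}
\text{starting from $p_i$, the arc $\beta_i$ reaches height $\epsilon_{ij}\,j$ before height $-\epsilon_{ij}\,j$.}
\end{equation}

The set $G(P)$ is arcwise connected and lies between heights $-\frac14$ and $\frac14$. Choose a finite tree in $G(P)$ that contains $p_1,\dots,p_4$ and has no other leaves. Attaching the arcs $\beta_i$ gives a tree embedded in the plane with four leaves. The embedding determines a cyclic order on the leaves, and shortening the arcs $\beta_i$ does not change this order.

Cut each $\beta_i$ at the first point, starting from $p_i$, where its height is $\pm j$. The resulting tree lies in the strip $|\pi|\le j$ and meets the boundary of the strip only in its leaves. So the cyclic order of the leaves is their order around the strip. By \eqref{eq:exit}, leaves $1$ and $j+1$ are on the upper line and the other two are on the lower line. Hence leaf $1$ is adjacent to leaf $j+1$. This holds for $j=1,2,3$, but an element of a cyclic order has only two neighbors. This contradiction completes Step 3, and Step 2 then proves the Lemma.
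\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(b)]
Take $d$ from Lemma~\ref{lem:regular}. Let $f$ consist of $d^2+1$ disjoint towers of order $d$ with base $0$, extended by zero, and let $A$ be a square containing them. Suppose that a network of the given kind has uniform error less than $\frac14$ on $A$. Then so does $\pi\circ G$ for some $d$-regular $G$. The set $G^{-1}(V)$ has at most $d^2$ points, so it misses one of the towers. Lemma~\ref{lem:cover} applies to this tower and to every tower of positive order inside it.

We claim that for this tower, and each tower $\Delta$ inside it, some point of $G(\Delta^+)$ has at least $r+1$ preimages in $\Delta$, where $r$ is the order of $\Delta$. This is clear for $r=0$. For $r\ge1$, take $i\neq j$ from Lemma~\ref{lem:cover}. By induction, some point of $G(X_i^+)\subset G(\Delta^+)$ has at least $r$ preimages in $X_i$. It has another in $X_j$, which proves the claim.

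For $r=d$ we obtain a point with $d+1$ preimages, contradicting $d$-regularity.
\end{proof}

\section{Using one extra neuron in higher dimensions}
\label{sec:thin}

Call a continuous function $\R\to\R$ a \emph{zigzag} if it strictly increases from $-\infty$, then strictly decreases, then strictly increases to $+\infty$. Any two zigzags differ by increasing homeomorphisms of the domain and the range. To see this, first match their two turning values and then match their three monotone pieces.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
For the leaky ReLU, $c\varphi(s-1)-\varphi(s)$ is a zigzag when $1<c<1/\alpha$. For tanh and the sigmoid, the zigzag $s-2\tanh s$ is a limit of affine combinations of two neurons. Write points of $\R^n$ as $(y,s)$ with $y\in\R^{n-1}$, and let $\zeta(s)=(s^3-3s)/2$. It follows from Section~\ref{sec:skinny} that $Z(y,s)=(y,\zeta(s))$ is a limit of networks with one extra neuron.

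By Lemma~\ref{lem:diffeo}, we may assume that $A$ itself has at most three points over each $y$. Let $f\in C(A)$ and $\varepsilon>0$. For each $y_0$, some polynomial in $s$ of degree at most two agrees with $f$ at the points over $y_0$. By compactness of $A$, it is within $\varepsilon$ of $f$ at all points of $A$ over a neighborhood of $y_0$. A partition of unity gives continuous functions $a,b,c$ on $\R^{n-1}$ with
\[
|f(y,s)-a(y)s^2-b(y)s-c(y)|<\varepsilon\quad\text{on }A .
\]

Choose $\eta>0$ with $\eta|s|^3<\varepsilon$ on $A$. In terms of $t=s+a(y)/(3\eta)$, we can write
\[
\eta s^3+a(y)s^2+b(y)s+c(y)=\eta t^3+\lambda(y)t+\mu(y)
\]
with $\lambda$ and $\mu$ continuous. Next choose $\delta>0$ with $\delta|t|^{1/3}<\varepsilon$ on $A$, and put
\[
q_y(t)=\eta t^3+\lambda(y)t-\delta t^{1/3},
\]
using the real cube root. Then $q_y(t)+\mu(y)$ is within $3\varepsilon$ of $f$ on $A$.

The function $q_y$ is odd, and on $t>0$ its derivative increases strictly from $-\infty$ to $+\infty$. So $q_y$ is a zigzag for \emph{every} $y$. Its turning points, and its turning values $\pm v(y)$ with $v(y)>0$, depend continuously on $y$. The turning values of $\zeta$ are $\pm1$. Matching monotone pieces gives $q_y(t)=v(y)\,\zeta(u(y,t))$, where $u$ is continuous and increasing in $t$. Thus $q_y(t)+\mu(y)=\pi\circ h_1\circ Z\circ h_0(y,s)$, where
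\[
h_0(y,s)=\Bigl(y,\ u\bigl(y,s+\tfrac{a(y)}{3\eta}\bigr)\Bigr),\qquad
h_1(y,s)=\bigl(y,\ v(y)s+\mu(y)\bigr).
\]
Both $h_0$ and $h_1$ lie in $\M$, which completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

The unit sphere in $\R^n$ meets every line in at most two points. So for inputs normalized to unit length, Theorem~\ref{thm:thin} gives universality with a single extra neuron in every dimension $n\ge2$.

Next let $A\subset\R^n$ be a compact smooth submanifold whose components have dimension at most $m$, where $4m<3(n-1)$. By multijet transversality~\cite{gg}, a generic smooth map $A\to\R^{n-1}$ takes no four distinct points to the same point. We can therefore perturb the first $n-1$ coordinates of the embedding so that each vertical line meets the image at most three times. A small enough perturbation extends to a diffeomorphism of $\R^n$. So one extra neuron suffices on $A$, however its components are knotted or linked. This covers all smooth links in $\R^3$ and all smooth compact surfaces in $\R^4$.

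For this class of domains, the one neuron cannot be removed for any $n\ge3$. The class contains a pair of spheres of dimensions $\lfloor\frac{n-1}2\rfloor$ and $\lceil\frac{n-1}2\rceil$ with linking number one. Ren and Lim~\cite{renlim} prove that no skinny network with a continuous monotone activation is positive on one sphere of such a pair and negative on the other.

\section{Conclusion}
\label{sec:conclusion}

For two inputs and the standard strictly increasing activations, the non-universality of skinny networks extends to one extra neuron and no further. The placement of the neurons matters more than their number, since two neurons far apart achieve what no wide block of bounded size can.

Our upper bounds do not cover the ReLU and give no estimate of the depth. The main question we leave is whether, for a flexible activation such as the sigmoid, some finite number of extra neurons gives uniform universality on $[0,1]^n$ when $n\ge3$. Neither half of the planar argument carries over directly. The upper bound uses the fact that curves in the plane cannot be knotted, and the lower bound uses the cyclic order on the leaves of a planar tree.

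\begin{thebibliography}{99}

\bibitem{andersen} E.~Anders\'en and L.~Lempert. On the group of holomorphic automorphisms of $\mathbb{C}^n$. \emph{Invent. Math.} 110, 1992.

\bibitem{cai} Y.~Cai. Achieve the minimum width of neural networks for universal approximation. arXiv:2209.11395.

\bibitem{chuweinkove} B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.

\bibitem{cuchiero} C.~Cuchiero, M.~Larsson and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2, 2020.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{duan} Y.~Duan, L.~Li, G.~Ji and Y.~Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909.

\bibitem{gg} M.~Golubitsky and V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.

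\bibitem{haninsellke} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

\bibitem{healy} P.~Healy, A.~Kuusik and S.~Leipert. A characterization of level planar graphs. \emph{Discrete Math.} 280, 2004.

\bibitem{hwang} G.~Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.

\bibitem{johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393.

\bibitem{kidger} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. arXiv:1905.08539.

\bibitem{li} L.~Li, Y.~Duan, G.~Ji and Y.~Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. arXiv:2305.18460.

\bibitem{maiorov} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.

\bibitem{moise} E.~Moise. \emph{Geometric Topology in Dimensions 2 and 3}. Springer, 1977.

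\bibitem{munkres} J.~Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. \emph{Ann. of Math.} 72, 1960.

\bibitem{park} S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. arXiv:2006.08859.

\bibitem{renlim} J.~Ren and L.-H.~Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.

\bibitem{rochau} D.~Rochau, R.~Chan and H.~Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735.

\bibitem{wilkie} A.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

\bibitem{yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{Conference on Learning Theory}, 2018.

\end{thebibliography}

\end{document}
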